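# Linear Model Selection at the Optimal Risk Threshold when Covariates Contain Normal Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study selection among $S_n$ possibly misspecified linear models, fitted by corrected least squares to $n$ observations on $p$ covariates with normal measurement errors. Zhang, Wang, Ma and Carroll (2017) obtained loss efficiency when the smallest risk is of larger order than $n^{1/2}p^2$. We give a closed-form criterion that lowers this threshold to $\max(1,n/m)\log S_n$. Here the error covariance is either known ($m=\infty$) or estimated by an independent Wishart matrix with $m$ degrees of freedom. The result assumes sub-Gaussian regression errors with a consistently estimated variance, bounded average squared signal, and reliability bounded away from zero on the union of any two candidates. Candidate dimensions and $\log S_n$ may be as large as a small constant times $\min(n,m)$, and $p$ may exceed $n$. In the worst case, no selection rule is efficient at a lower threshold. Under eigenvalue, dimension and signal strength conditions, we also obtain selection consistency with penalties that are logarithmic in $p$.

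**Some Key Words:** Errors in variables, Loss efficiency, Minimax lower bound, Oracle inequality, Selection consistency.

## 1 Introduction

When covariates are observed exactly, criteria of the Mallows type select a model whose loss is asymptotically the smallest available. For nested candidates it is essentially enough that the smallest risk diverge (Shibata, 1981; Li, 1987; Shao, 1997). With measurement errors the problem is harder, because even the residual sum of squares of a fitted model is unobserved.

Zhang, Wang, Ma and Carroll (2017), henceforth ZWMC, estimated this sum and built from it the criterion UBERIC. Their Theorem 3 assumes that $p^2=o(n)$ and that every incorrect candidate has risk of larger order than $n^{1/2}p^2$. It gives loss efficiency when all candidates are incorrect. When some are correct, it gives selection consistency for penalties of larger order than $n^{1/2}p$. Under this risk condition the variance of an incorrect model is negligible beside its bias, so the balance between the two is left untreated. ZWMC attributed the condition to the measurement errors, observed that their result excludes BIC, and asked about $p>n$.

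Zhang et al. (2019) carried the approach over to model averaging. Most other work assumes that a sparse linear model is correct. This includes Liang and Li (2009), Ma and Li (2010), and the high-dimensional estimation and support recovery results of Loh and Wainwright (2012, 2017), Belloni et al. (2017) and Datta and Zou (2017). Li et al. (2026) recently proved screening consistency for a corrected extended BIC, and Dang et al. (2026) found minimax rates for prediction from noisy future covariates. We know of no earlier result that establishes loss efficiency under the classical risk conditions in the present setting, or that identifies the necessary risk threshold.

In this paper we do both. We prove an oracle inequality with leading constant one for a new criterion. It applies to candidates whose dimension is proportional to the sample size, and it places no direct restriction on $p$. When the error covariance is known, or is estimated with at least of order $n$ degrees of freedom, the classical conditions of Shibata and Li on the risks suffice. With fewer degrees of freedom the threshold is multiplied by $n/m$, and this factor is unavoidable. The criterion contains a correction for the estimation of the error covariance. Without it, we show, no fixed sequence of penalties makes UBERIC efficient over the same range.

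Several of our tools are borrowed. Integration by parts in the measurement errors (Stein, 1981) is the idea of ZWMC. Bellec (2020) used related identities for exactly observed Gaussian designs of proportional dimension. Our treatment of the regression errors follows Li (1987) and Kneip (1994), with model weights as in Birgé and Massart (2001). Oracle inequalities for the root loss appear in Bellec and Zhang (2021), and lower bounds for selection rules without measurement error in Juditsky et al. (2008).

## 2 Main Methodology and Theoretical Results

### 2.1 Models and notation

We observe
$$Y=\mu+\epsilon\in\mathbb R^n,\qquad W=X+U\in\mathbb R^{n\times p},\qquad \widehat\Sigma=V^TV/m .$$
The vector $\mu$ and the matrix $X$ are nonrandom and unknown. The entries of $\epsilon$ are independent, with a common law that has mean zero and variance $\sigma^2>0$ and does not depend on $n$. The $n$ rows of $U$ and the $m$ rows of $V$ are independent $\mathrm{Normal}(0,\Sigma)$ vectors, independent of $\epsilon$. The matrix $\Sigma$ may be singular.

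An external validation sample gives such a $\widehat\Sigma$. So do $J$ replicates per subject, with $W$ their average and $m=n(J-1)$. We write $m=\infty$ when $\widehat\Sigma=\Sigma$. Put
$$N=\min(n,m),\qquad \nu=n/N,\qquad \Gamma=X^TX/n,\qquad \widehat\Gamma=W^TW/n-\widehat\Sigma .$$

The candidate set $\mathcal S_n$ consists of $S_n$ nonempty subsets of $\{1,\dots,p\}$. Covariates that belong to no candidate are discarded. Model $s$ has dimension $p_s$, and $\bar p=\max_sp_s$. A subscript $s$ on a matrix extracts the corresponding columns or principal submatrix, and coefficient vectors are padded with zeros.

Let $P_s$ be the projection onto the span of $X_s$. Define
$$\Delta_s=\|\mu-P_s\mu\|^2,\qquad \breve R_s=\Delta_s+\sigma^2p_s,\qquad r_n=\min_s\breve R_s .$$
Thus $\breve R_s$ is the least squares risk without measurement error. A candidate is correct if $\Delta_s=0$.

Fix $K\ge2$. The letters $C$, $c$ and $c_0$ denote positive constants that depend only on $K$ and the law of $\epsilon_1$. The constant $c_0$ is sufficiently small, and the others may change from line to line. The norm $\|\cdot\|$ is the Euclidean or operator norm.

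**Condition (C.1).** $\|\mu\|^2\le Kn$. For all $s,t\in\mathcal S_n$, the matrix $\Gamma_{s\cup t}$ is nonsingular and $\Sigma_{s\cup t}\preceq K\Gamma_{s\cup t}$.

**Condition (C.2).** For all $s\in\mathcal S_n$, $p_s\le Km$ and $P(\widehat\Gamma_s\succeq K^{-1}\Gamma_s)\ge1/2$.

**Condition (C.3).** Either $\epsilon_1$ is sub-Gaussian, in which case we put $\psi(x)=e^{-x}$, or $E\epsilon_1^{4q}<\infty$ for a positive integer $q$, in which case we put $\psi(x)=x^{-q}$.

**Remark 1.** Condition (C.1) gives reliability at least $1/(1+K)$ to every linear combination of the covariates in two candidates. Condition (C.2) asks that the corrected Gram matrix be stable half of the time. By Lemma 1 in the Appendix, it follows from (C.1) whenever $\bar p\le c_0N$. Both conditions allow $p>n$ with all covariates mismeasured.

### 2.2 Parameter estimation and degrees of freedom

As in ZWMC, we use the corrected least squares estimator (Carroll et al., 2006) and evaluate it at the true covariates:
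$$\widehat\beta_s=n^{-1}\widehat\Gamma_s^{-1}W_s^TY,\qquad \widehat\mu_s=X\widehat\beta_s=A_sY,\qquad L_s=\|\widehat\mu_s-\mu\|^2 .$$
Here $A_s=n^{-1}X_s\widehat\Gamma_s^{-1}W_s^T$, with a generalized inverse if needed. When $\widehat\Gamma_s$ is positive definite, define the observable quantities
$$a_s=\operatorname{tr}(\widehat\Sigma_s\widehat\Gamma_s^{-1}),\qquad g_s=1+\frac{a_s}m,\qquad \alpha_s=\frac{a_s}{ng_s},\qquad \omega_s=\frac{\widehat\beta_s^T\widehat\Sigma\widehat\beta_s}{g_s^2}.$$
We estimate the degrees of freedom $\operatorname{tr}A_s$ and the residual sum of squares $\|Y-\widehat\mu_s\|^2$ by
$$d_s=p_s+a_s-\alpha_s(n-p_s-a_s),\qquad T_s=(1+\alpha_s)^2\|Y-W\widehat\beta_s\|^2-(n-2d_s)\omega_s. \tag{1}$$
The factor $g_s$ accounts for the dependence of $\widehat\beta_s$ on the sample that produced $\widehat\Sigma$.

**Theorem 1.** *Assume (C.1) and (C.2), and condition on any $Y$ with $\|Y\|^2\le Cn$. Let $D_s=\|\widehat\mu_s-P_sY\|^2$. For $s,t\in\mathcal S_n$ and $x\ge1$, with probability at least $1-C(e^{-x}+e^{-cN})$, we have $|d_s-\operatorname{tr}A_s|\le C\nu x$ and*
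$$\big|T_s-T_t-\|Y-\widehat\mu_s\|^2+\|Y-\widehat\mu_t\|^2\big|\le C(\nu x)^{1/2}\big(\|P_sY-P_tY\|+D_s^{1/2}+D_t^{1/2}\big)+C\nu x .$$

Theorem 1 is proved in Appendix A.1. A single $T_s$ can have an error of order $(n\nu)^{1/2}$. The theorem shows that most of this error is shared by all good models, and so does not affect selection.

### 2.3 Model selection criteria

Given an estimator $\widehat\sigma^2\ge0$ and a tuning parameter $\lambda_n\ge0$, let
$$\mathcal C_\lambda(s)=T_s+\lambda_n\widehat\sigma^2d_s,\qquad \widehat s=\operatorname{argmin}_{s\in\mathcal S_n}\mathcal C_\lambda(s).$$
We set $\mathcal C_\lambda(s)=\infty$ if $\widehat\Gamma_s$ is not positive definite. Write $\mathcal C^\circ(s)=T_s+2\sigma^2d_s$.

**Theorem 2.** *Assume (C.1)–(C.3) and $\log S_n\le c_0N$. Let $x_s\ge1$ be nonrandom. With probability at least $1-C\{\sum_s\psi(x_s)+\psi(cN)\}$, for all $s,t\in\mathcal S_n$,*
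$$|\mathcal C^\circ(s)-\mathcal C^\circ(t)-L_s+L_t|\le C\{\nu(x_s+x_t)(L_s+L_t)\}^{1/2}+C\nu(x_s+x_t), \tag{2}$$
*and also $\breve R_s\le C(L_s+x_s)$ and $0\le d_s\le Cp_s$.*

**Corollary 1.** *Suppose in addition that $\epsilon_1$ is sub-Gaussian and $\lambda_n\widehat\sigma^2=2\sigma^2$. For $z\ge1$, with probability at least $1-C(e^{-z}+e^{-cN})$,*
$$L_{\widehat s}^{1/2}\le\min_sL_s^{1/2}+C\{\nu(\log S_n+z)\}^{1/2}.$$
*If $r_n\ge C\nu(\log S_n+z)$, then on the same event*
$$L_{\widehat s}/\min_sL_s\le1+C\{\nu(\log S_n+z)/r_n\}^{1/2}.$$

Both results are proved in Appendix A.2.

**Remark 2.** Setting $g_s=1$ gives UBERIC up to negligible terms. To see this, let $H=n^{-1}W_s\widehat\Gamma_s^{-1}W_s^T$, $q_j=Y^TH^jY$ and $\tau=\operatorname{tr}H/n=(p_s+a_s)/n$. With $g_s=1$ and $\alpha=\alpha_s$,
$$T_s=(1+\alpha)^2q_0-(1+2\alpha+2\tau+2\alpha^2+2\alpha\tau)q_1+(2\tau+\alpha^2+2\alpha\tau)q_2 .$$
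When $\|H\|=O(1)$, the coefficients of $q_0,\dots,q_4$ in UBERIC differ from these by $O(1/n)$. Its estimated degrees of freedom differ from $d_s$ by $O(p_s/n)$. If also $\|Y\|^2=O(n)$, the two criteria therefore differ by $O(1+\lambda_n\widehat\sigma^2p_s/n)$.

### 2.4 Asymptotic loss efficiency and selection consistency

Limits are taken as $N\to\infty$, and limits of random quantities are in probability. For efficiency we use two conditions.

**Condition (C.4).** $\sum_s\psi(\delta\breve R_s/\nu)\to0$ for every $\delta>0$.

**Condition (C.5).** $|\lambda_n\widehat\sigma^2-2\sigma^2|\max_s(p_s/\breve R_s)\to0$.

When $\nu$ is bounded, (C.4) is the classical summability condition, in exponential form for sub-Gaussian errors and in the form of Li (1987) under moment assumptions. For sub-Gaussian errors it holds whenever $r_n/\{\nu\log(2S_n)\}\to\infty$. Condition (C.5) holds if $\lambda_n=2$ and $\widehat\sigma^2$ is consistent. It also holds for any $\widehat\sigma^2=O_p(1)$ if $(1+\lambda_n)\bar p/r_n\to0$.

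For consistency, suppose that some candidate is correct. By (C.1), all correct candidates have the same coefficient vector $\beta$. Let $s_*$ be its support, which need not be a candidate, and let $p_*=|s_*|$. Define
$$j_s=|s_*\setminus s|,\qquad l_s=|s\setminus s_*|,\qquad l_0=\min_{s\text{ correct}}l_s,\qquad \eta_n=\nu\{\log(2p)+p_*^2/N\}.$$

**Condition (C.6).** The error $\epsilon_1$ is sub-Gaussian, the eigenvalues of every $\Gamma_{s\cup t}$ lie in $[K^{-1},K]$, and $(1+l_0)\bar p+\log S_n=o(N)$.

**Condition (C.7).** $\lambda_n\widehat\sigma^2/\{(1+l_0)\eta_n\}\to\infty$ and $\lambda_n\widehat\sigma^2\max_{s\text{ incorrect}}\{(j_s+l_0)/\Delta_s\}\to0$.

**Theorem 3.** *Assume (C.1).*

*(1) **(Asymptotic Loss Efficiency)** If (C.2)–(C.5) hold and $\log S_n\le c_0N$, then $L_{\widehat s}/\min_sL_s\to1$. This is so whether or not some candidate is correct.*

*(2) **(Selection Consistency)** If some candidate is correct and (C.6) and (C.7) hold, then with probability tending to one $\widehat s$ is a correct candidate of smallest dimension.*

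*Part (2) also holds for UBERIC, and so does part (1) when $\Sigma$ is known.*

Theorem 3 is proved in Appendix A.3.

**Remark 3.** Suppose that $s_*$ is a candidate, $\nu=O(1)$, $p_*^2=O\{n\log(2p)\}$, and $\widehat\sigma^2$ is bounded away from zero and infinity. Then (C.7) holds if
$$\log(2p)\ll\lambda_n\ll n\min_{i\in s_*}\beta_i^2 .$$
These are the orders familiar from the extended BIC without measurement error (Chen and Chen, 2008). In particular, $\lambda_n=\log n$ is consistent when $\log p=o(\log n)$ and $n\min_{i\in s_*}\beta_i^2\gg\log n$. This covers fixed $p$ and fixed $\beta$, for which ZWMC left the consistency of BIC in doubt.

ZWMC allow an estimator $\widehat\Sigma$ of arbitrary form and regression errors with only two moments. In that generality, a short argument already improves both of their rates.

**Proposition 1.** *Let $\widehat\Sigma$ be any estimator with $\|\widehat\Sigma-\Sigma\|_F=O_p(n^{-1/2}p)$, and let $n\to\infty$. Suppose that the eigenvalues of $\Gamma$ are bounded away from zero and infinity, $\|\Sigma\|=O(1)$, $\|\mu\|^2=O(n)$, $\widehat\sigma^2=O_p(1)$, $p^2=o(n)$, and*
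$$(p^2+\lambda_np)\big/\min_{s\text{ incorrect}}\breve R_s\to0 .$$
*If no candidate is correct, UBERIC is loss efficient. If some candidate is correct and $\lambda_n\widehat\sigma^2/p^2\to\infty$, UBERIC is selection consistent.*

The proof is in Appendix A.4. The proposition replaces $n^{1/2}p^2$ and $n^{1/2}p$ in the theorem of ZWMC by $p^2$. For consistency it makes explicit a lower bound on $\widehat\sigma^2$, which their statement also needs.

### 2.5 Discussion on the sharpness of the threshold

A selection rule is any measurable function of $(Y,W,\widehat\Sigma)$ with values in $\mathcal S_n$.

**Theorem 4.** *Let $\epsilon_1$ be standard normal. There are absolute constants $c,C>0$ with the following property. If $S\ge2$, $\log S\le cN$ and $C\nu\le r\le cn$, there is a list of $S$ two-variable candidates such that every selection rule $\widetilde s$ satisfies*
$$P\left[\frac{L_{\widetilde s}}{\min_sL_s}\ge1+\frac1{12}\min\Big\{1,\Big(\frac{\nu\log S}{r}\Big)^{1/2}\Big\}\right]\ge\frac1{10}$$
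*for some $(X,\mu,\Sigma)$ that obeys (C.1) and (C.2) with $K=4$ and has $r\le\breve R_s\le2r$ for all $s$.*

The proof is in Appendix A.5.

**Remark 4.** Take standard normal regression errors, $K\ge4$, $S_n\ge2$ and $\log S_n=o(N)$. Consider all problems with $S_n$ candidates that satisfy (C.1), (C.2) and $\min_s\breve R_s\ge r$. Uniform loss efficiency over this class is possible if and only if
$$r/(\nu\log S_n)\to\infty .$$
Sufficiency is Corollary 1. For necessity, apply Theorem 4 with $\max(r,C\nu)$ in place of $r$, along a subsequence on which the ratio stays bounded. When $\nu\log S_n\ll r\le cn$, the two results also show that $(\nu\log S_n/r)^{1/2}$ is the minimax order, in probability, of the relative excess loss.

## 3 Analytical examples

### 3.1 Example I

Let the candidates be nested, with dimensions $1,\dots,\lfloor c_0N\rfloor$. Assume (C.1), $\nu=O(1)$ and $E\epsilon_1^8<\infty$. Since $\breve R_s\ge\max(r_n,\sigma^2p_s)$, Condition (C.4) with $q=2$ reduces to $r_n\to\infty$. With $\lambda_n=2$ and a consistent $\widehat\sigma^2$, divergence of the smallest risk is then enough for efficiency.

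If $\Delta_s\asymp np_s^{-2\gamma}$ for some $\gamma>0$, then $r_n\asymp n^{1/(2\gamma+1)}$. The risk condition of ZWMC fails here for every $\gamma$. For sub-Gaussian errors with known variance, Corollary 1 bounds the relative excess loss by $O_p\{(\log n)^{1/2}n^{-1/(4\gamma+2)}\}$.

### 3.2 Example II

The factor $g_s$ matters even with duplicate measurements on every subject.

**Proposition 2.** *Let $m=n$, let $\epsilon_1$ be standard normal, and put $\widehat\sigma^2=1$. Let $k\to\infty$ with $k=o(n)$. For every nonrandom sequence $\lambda_n\ge0$, there is a sequence of problems with two nested, incorrect candidates, satisfying (C.1)–(C.4) and $r_n\asymp k$, on which the loss of UBERIC is at least $\{12/11-o_p(1)\}\min_sL_s$.*

The proof is in Appendix A.6. On these problems $\mathcal C_2$ is efficient by Theorem 3.

## 4 Concluding remarks

For stable candidates with bounded reliability, normal measurement errors do not change the risk threshold for efficient selection unless their covariance is estimated from fewer than order $n$ observations. In that case the threshold grows by the factor $n/m$.

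Theorems 1–3 use the normality of the measurement errors and the Wishart form of $\widehat\Sigma$, and we have not treated other laws. The necessity in Theorem 4 is a worst-case statement. We do not claim that the term $p_*^2/N$ in the consistency condition is necessary. We have also not addressed the cost of minimizing the criterion over a large candidate set.

## Appendix: Proofs

We use standard Gaussian and Bernstein inequalities (Vershynin, 2018; Massart, 2007). In particular, an $\ell$-Lipschitz function $f$ of a standard normal vector satisfies $\operatorname{var}f\le\ell^2$ and $P\{|f-Ef|>\ell(2x)^{1/2}\}\le2e^{-x}$. The singular values of an $n\times k$ standard normal matrix, $k\le n$, lie within $n^{1/2}\pm(k^{1/2}+t)$ with probability at least $1-2e^{-t^2/2}$. Its expected norm is at most $n^{1/2}+k^{1/2}$ for all $n$ and $k$.

Apply the singular value bound to the terms of
$$\widehat\Gamma-\Gamma=n^{-1}(X^TU+U^TX)+(n^{-1}U^TU-\Sigma)-(\widehat\Sigma-\Sigma).$$
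This gives the following lemma.

**Lemma 1.** *Assume (C.1). Let $u$ lie in the union of two candidates, and let $x\ge1$ and $|u|+x\le N$. With probability at least $1-Ce^{-x}$,*
$$\|\Gamma_u^{-1/2}(\widehat\Gamma_u-\Gamma_u)\Gamma_u^{-1/2}\|+\|\Gamma_u^{-1/2}(\widehat\Sigma_u-\Sigma_u)\Gamma_u^{-1/2}\|\le C\{(|u|+x)/N\}^{1/2}.$$

Define
$$Q(b)=\|Y-Wb\|^2-nb^T\widehat\Sigma b,\qquad Z(b)=Q(b)-\|Y-Xb\|^2,\qquad \Pi_s=T_s-Q(\widehat\beta_s).$$
Direct calculation from (1) gives
$$\Pi_s=(2\alpha_s+\alpha_s^2)\|Y-W\widehat\beta_s\|^2+\{n(g_s^2-1)+2d_s\}\omega_s,\qquad d_s=p_s+\alpha_s\Big(p_s+a_s+\frac{na_s}m\Big). \tag{3}$$
Let $b_s$ be the least squares coefficient, so that $Xb_s=P_sY$, and put
$$F_s=n(\widehat\beta_s-b_s)^T(\Gamma+\widehat\Gamma)(\widehat\beta_s-b_s).$$
Expanding $Q$ about $\widehat\beta_s$ and $\|Y-X\cdot\|^2$ about $b_s$ yields
$$T_s-\|Y-\widehat\mu_s\|^2=Z(b_s)+\Pi_s-F_s. \tag{4}$$

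### A.1 Proof of Theorem 1

**Lemma 2.** *Assume (C.1) and (C.2). For each $s$ there is an event $\mathcal G_s$, determined by $(U,V)$ and of probability at least $1-Ce^{-cN}$, on which*
$$c\Gamma_s\preceq\widehat\Gamma_s\preceq C\Gamma_s,\qquad \|A_s\|\le C,\qquad \|A_s\|_F^2\ge cp_s,\qquad 0\le d_s\le Cp_s .$$
*Given $Y$ with $\|Y\|^2\le Cn$ and $x\ge1$, the following hold on $\mathcal G_s$ outside an event of probability $Ce^{-x}$:*
$$|\Pi_s-F_s|\le C\{(\nu xD_s)^{1/2}+\nu x\},\qquad |d_s-\operatorname{tr}A_s|\le C\nu x .$$

*Proof.* **Step 1: normalization.** Put $k=p_s$ and $M=(X_s^TX_s)^{-1/2}$. Within this proof, $X,U,V,\Sigma,y$ stand for
$$X_sM,\qquad U_sM,\qquad (n/m)^{1/2}V_sM,\qquad nM\Sigma_sM,\qquad n^{-1/2}Y,$$
and we drop the subscript $s$. Then $X^TX=I$, $\Sigma\preceq KI$, $\|y\|\le C$ and $k\le KN$. The rows of $U$ and $V$ have covariances $\Sigma/n$ and $\Sigma/m$. If $m=\infty$, take $V=\Sigma^{1/2}$. Set
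$$W=X+U,\quad G=W^TW-V^TV,\quad \Lambda=G^{-1},\quad \beta=\Lambda W^Ty,\quad e=y-W\beta,\quad H=W\Lambda W^T .$$
Then $a=\operatorname{tr}(V\Lambda V^T)$, $\omega=\|V\beta\|^2/g^2$ and $A=X\Lambda W^T$. All sums of squares are divided by $n$.

With the Frobenius norm on $z=(U,V)$, the pair $z$ is a $(K/N)^{1/2}$-Lipschitz image of a standard normal vector. Hence $\|U\|,\|V\|\le C_1$ with probability at least $1-Ce^{-cN}$, for a suitable constant $C_1$. On this set $\lambda_{\min}(G)$ is $C$-Lipschitz. Extend it to a Lipschitz function on the whole space. By (C.2), the extension is at least $1/K$ with probability at least $1/2-Ce^{-cN}$. Concentration now shows that
$$\mathcal G^0=\{\|U\|,\|V\|\le C_1,\ \lambda_{\min}(G)\ge1/(2K)\}$$
has probability at least $1-Ce^{-cN}$.

Define $\mathcal G$ in the same way, with $2C_1$ and $1/(4K)$. The bounds stated on $\mathcal G$ follow from the definitions, from (3), and from
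$$\|A\|_F^2=\operatorname{tr}(\Lambda W^TW\Lambda)\ge\operatorname{tr}\Lambda\ge ck .$$
Let $\chi(z)=\{1-C\operatorname{dist}(z,\mathcal G^0)\}_+$, with $C$ large enough that its support lies inside $\mathcal G$. Write $\langle f\rangle=E(\chi f)$.

**Step 2: regular functions.** Call a matrix-valued function $\Phi$ on $\mathcal G$ regular if $\|\Phi\|\le C$ and $\|\Phi(z)-\Phi(z')\|_F\le C\|z-z'\|_F$. Sums and matrix products of regular functions are regular. So are the inverse and square root of a uniformly positive definite regular matrix. The trace of a regular $k\times k$ matrix is $O(k)$ and $Ck^{1/2}$-Lipschitz, so it becomes regular on division by $n$ or $m$.

A regular scalar function has a bounded Lipschitz extension, whose mean differs from $\langle f\rangle$ by $O(e^{-cN})$. Therefore, for regular scalars $f$ and $h$,
$$P\{\mathcal G,\ |f-\langle f\rangle|>C(x/N)^{1/2}\}\le2e^{-x},\qquad \langle fh\rangle=\langle f\rangle\langle h\rangle+O(1/N). \tag{5}$$
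Write $f\simeq h$ if $\langle f-h\rangle=O(1/N)$. By (5), such a relation between regular scalars may be multiplied by any regular scalar. We will use the regular scalars $g$, $1/g$, $\alpha$, $\omega$ and
$$\tau=\frac{\operatorname{tr}H}n,\quad \zeta=\frac{\operatorname{tr}(U\Lambda W^T)}n,\quad \alpha_0=\frac{\operatorname{tr}(\Sigma\Lambda)}n,\quad \gamma_0=\frac{\operatorname{tr}(\Sigma\Lambda)}m,\quad \omega_0=\beta^T\Sigma\beta .$$

**Step 3: integration by parts.** Let $\dot U$ be an independent copy of $U$. A dot on a function denotes its derivative in the direction $\dot U$, and $\dot E$ denotes expectation over $\dot U$. For a smooth $n\times k$ function $\Phi$ on $\mathcal G$, Stein's identity applied to $\chi\Phi$ gives
$$\langle\operatorname{tr}(U^T\Phi)\rangle=\langle\dot E\operatorname{tr}(\dot U^T\dot\Phi)\rangle+O\big(n^{-1}\sup_{\mathcal G}\|\Phi\|_F\big). \tag{6}$$
The remainder comes from the derivative of $\chi$. For matrices $B$ of the appropriate sizes,
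$$\dot E\,\dot UB\dot U^T=n^{-1}\operatorname{tr}(B\Sigma)I,\qquad \dot E\,\dot U^TB\dot U=n^{-1}\operatorname{tr}(B)\Sigma,\qquad \dot E\,\dot UB\dot U=n^{-1}B^T\Sigma .$$
Terms of the third kind contribute $O(1/n)$ below. The derivatives we need are
$$\dot\beta=\Lambda\dot U^Te-\Lambda W^T\dot U\beta,\qquad \dot e=-(I-H)\dot U\beta-W\Lambda\dot U^Te,$$
$$(U\beta)^{\displaystyle\cdot}=(I-U\Lambda W^T)\dot U\beta+U\Lambda\dot U^Te,\qquad (\Lambda W^T)^{\displaystyle\cdot}=\Lambda\dot U^T(I-H)-\Lambda W^T\dot U\Lambda W^T .$$
Taking $\Phi=e\beta^T$, $U\beta\beta^T$ and $W\Lambda/n$ in (6), we obtain
$$e^TU\beta\simeq\alpha_0\|e\|^2-(1-\tau)\omega_0,\qquad \|U\beta\|^2\simeq\alpha_0e^TU\beta+(1-\zeta)\omega_0,\qquad \zeta\simeq\alpha_0(1-\tau). \tag{7}$$

For finite $m$, repeat the calculation in a direction $\dot V$, with $m$ in place of $n$. Now
$$\dot\beta=\Lambda\dot V^TV\beta+\Lambda V^T\dot V\beta,\qquad (\Lambda V^T)^{\displaystyle\cdot}=\Lambda\dot V^T(I+V\Lambda V^T)+\Lambda V^T\dot V\Lambda V^T .$$
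Taking $\Phi=V\beta\beta^T$ and $\Phi=V\Lambda$ gives
$$\|V\beta\|^2\simeq\gamma_0\|V\beta\|^2+g\omega_0,\qquad \langle a\rangle=\langle g\operatorname{tr}(\Sigma\Lambda)\rangle+O(1).$$
Dividing the second relation by $n$ and by $m$ shows that $\alpha\simeq\alpha_0$ and $g(1-\gamma_0)\simeq1$. Multiplying the first by $g$ then gives $\omega\simeq\omega_0$. For $m=\infty$ we have $\alpha=\alpha_0$ and $\omega=\omega_0$ exactly.

Since $1-d/n=(1+\alpha)(1-\tau)$, relations (7) yield
$$\|y-X\beta\|^2=\|e+U\beta\|^2\simeq(1+\alpha)^2\|e\|^2+\{1-2(1+\alpha)(1-\tau)\}\omega=T/n, \tag{8}$$
$$\operatorname{tr}A/n=\tau-\zeta\simeq d/n. \tag{9}$$

**Step 4: comparison of square roots.** Given $Y$, the variable $Z(b_s)/n$ has mean zero and bounded variance. By the Cauchy–Schwarz inequality, $\langle Z(b_s)/n\rangle=O(e^{-cN})$. Thus (4) and (8) give $\Pi/n\simeq F/n$.

The function $(F/n)^{1/2}=\|(I+G)^{1/2}(\beta-X^Ty)\|$ is regular. By (3), $\Pi/n$ is a fixed polynomial with nonnegative coefficients in
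$$a/n,\qquad a/m,\qquad k/n,\qquad 1/g,\qquad \|e\|^2,\qquad \|V\beta\|^2 .$$
Each of these has a regular square root, because $a^{1/2}=\|V\Lambda^{1/2}\|_F$. Having a regular square root is preserved by sums and products. Hence $(\Pi/n)^{1/2}$ is regular.

By the second part of (5), the squares of $\langle(\Pi/n)^{1/2}\rangle$ and $\langle(F/n)^{1/2}\rangle$ differ by $O(1/N)$. These two nonnegative numbers therefore differ by $O(N^{-1/2})$. The first part of (5) now gives
$$|\Pi^{1/2}-F^{1/2}|\le C(\nu x)^{1/2}$$
on $\mathcal G$, outside an event of probability $4e^{-x}$. As $F\le CD_s$ on $\mathcal G$, the first inequality follows.

Finally, $d$ has bounded derivative as a function of $a\in[0,CN]$. So $d-\operatorname{tr}A$ is $O(N)$ and $CN^{1/2}$-Lipschitz on $\mathcal G$. By (9), $\langle d-\operatorname{tr}A\rangle=O(\nu)$. Extension and concentration give $|d-\operatorname{tr}A|\le C(\nu+x^{1/2})$ outside an event of probability $2e^{-x}$. ∎

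*Proof of Theorem 1.* Return to the original notation and put $h=b_s-b_t$. Then
$$Z(b_s)-Z(b_t)=-2(Y-Xb_s)^TUh+2(Xh)^TUb_t+h^T(U^TU-n\widehat\Sigma)(b_s+b_t).$$
By (C.1), $b_s^T\Sigma b_s$ and $b_t^T\Sigma b_t$ are bounded, and $h^T\Sigma h\le K\|Xh\|^2/n$. Given $Y$, the first two terms are centered normal with variances at most $C\|Xh\|^2$. For $1\le x\le N$, Bernstein's inequality bounds the third by
$$Cn(h^T\Sigma h)^{1/2}(x/N)^{1/2}\le C(\nu x)^{1/2}\|Xh\|$$
with probability at least $1-Ce^{-x}$. For $x>N$, use the bound at $x=N$. Since $Xh=P_sY-P_tY$, the theorem follows from (4) and Lemma 2. ∎

### A.2 Proof of Theorem 2 and Corollary 1

Under (C.3), for a fixed vector $v$, a fixed matrix $B$ and $x\ge1$, with probability at least $1-C\psi(x)$,
$$|v^T\epsilon|\le C\|v\|x^{1/2},\qquad |\epsilon^TB\epsilon-\sigma^2\operatorname{tr}B|\le C(\|B\|_Fx^{1/2}+\|B\|x). \tag{10}$$
For sub-Gaussian errors these are the Hoeffding and Hanson–Wright inequalities (Vershynin, 2018). Otherwise they follow from Markov's inequality and the bounds of Whittle (1960): $E|v^T\epsilon|^{2q}\le C\|v\|^{2q}$ and $E|\epsilon^TB\epsilon-\sigma^2\operatorname{tr}B|^{2q}\le C\|B\|_F^{2q}$. In particular, $\|Y\|^2\le Cn$ outside an event of probability $C\psi(n)$.

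Condition on $(U,V)\in\bigcap_s\mathcal G_s$. Put $v_s=A_s\mu-\mu$ and $\bar R_s=\|v_s\|^2+\sigma^2\|A_s\|_F^2$. Since $\|v_s\|^2\ge\Delta_s$, Lemma 2 gives $\bar R_s\ge c\breve R_s$. We have
$$L_s=\|v_s+A_s\epsilon\|^2,\qquad \|Y-\widehat\mu_s\|^2=\|\epsilon\|^2+L_s-2v_s^T\epsilon-2\epsilon^TA_s\epsilon .$$
By (10), outside an event of probability $C\psi(x_s)$, we have $\epsilon^TP_s\epsilon\le C(p_s+x_s)$, and both
$$|L_s-\bar R_s|\qquad\text{and}\qquad \big|\|Y-\widehat\mu_s\|^2+2\sigma^2\operatorname{tr}A_s-\|\epsilon\|^2-L_s\big| \tag{11}$$
are at most $C\{(\bar R_sx_s)^{1/2}+x_s\}$. The first bound gives $\bar R_s\le2L_s+Cx_s$. Consequently $\breve R_s$, $\|P_sY-\mu\|^2=\Delta_s+\epsilon^TP_s\epsilon$ and $D_s$ are all at most $C(L_s+x_s)$.

Next apply Theorem 1 to every ordered pair, with $x=x_s+x_t$. The failure probabilities sum to at most
$$C\Big(\sum_se^{-x_s}\Big)^2+CS_n^2e^{-cN}.$$
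We may assume $\sum_se^{-x_s}\le1$, since otherwise the theorem is trivial. For small $c_0$ the sum is then within the stated bound. Now use $\|P_sY-P_tY\|\le\|P_sY-\mu\|+\|P_tY-\mu\|$ and combine Theorem 1 with (11). This proves (2).

For the corollary, take $x_s=x=\log S_n+z$ and let $t$ minimize $L_t$. Since $\mathcal C^\circ(\widehat s)\le\mathcal C^\circ(t)$,
$$L_{\widehat s}-L_t\le C(\nu x)^{1/2}(L_{\widehat s}^{1/2}+L_t^{1/2})+C\nu x .$$
If $L_{\widehat s}\le\nu x$, the first claim is immediate. Otherwise divide by $L_{\widehat s}^{1/2}+L_t^{1/2}$. The second claim follows from $L_t\ge r_n/C-x$. ∎

### A.3 Proof of Theorem 3

*Part (1).* Fix a small $\delta>0$ and take $x_s=\delta\breve R_s/\nu$. By (C.4), all $x_s$ eventually exceed one, and the event of Theorem 2 has probability tending to one. On that event $\breve R_s\le C(L_s+\delta\breve R_s)$, so $\breve R_s\le CL_s$. The right side of (2) is then at most $C\delta^{1/2}(L_s+L_t)$. By (C.5), $|\mathcal C_\lambda(s)-\mathcal C^\circ(s)|=o_p(1)L_s$ uniformly in $s$.

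Comparing $\widehat s$ with a minimizer $t$ of the loss gives
$$L_{\widehat s}-L_t\le\{C\delta^{1/2}+o_p(1)\}(L_{\widehat s}+L_t).$$
Let $\delta$ tend to zero. When $\Sigma$ is known, the difference in Remark 2 is also $o_p(1)L_s$, so the result holds for UBERIC.

*Part (2).* A subscript $*$ refers to $s_*$, and all stochastic orders are uniform in $s$. Note that $\|\beta\|\le C$, and that $\log p=o(N)$ because $p\le S_n\bar p$. By Lemma 1 and a union bound, the following hold with probability tending to one for all $u=s\cup s_*$. The eigenvalues of $\widehat\Gamma_u$ lie in $[c,C]$, $\|\widehat\Sigma_u\|\le C$, and $\|W_u\|^2+\|Y\|^2\le Cn$. Hence $\|\widehat\beta_s\|$ and $\|\widehat\beta_*\|$ are bounded.

**Step 1: the fit of the true model.** Let
$$\xi=n^{-1}W^TY-\widehat\Gamma\beta=n^{-1}(X^T\epsilon+U^TY)-(\widehat\Gamma-\Gamma)\beta. \tag{12}$$
Let $v$ be a fixed vector of bounded norm supported on some $s_*\cup\{i\}$. Then $E(v^T\xi)^2\le C/N$. By the sub-Gaussian and Bernstein inequalities, the maximum of $|v^T\xi|$ over any $2p$ such vectors is $O_p[\{\log(2p)/N\}^{1/2}]$. In particular, $\|\widehat\beta_*-\beta\|=\|\widehat\Gamma_*^{-1}\xi_*\|=O_p\{(p_*/N)^{1/2}\}$.

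Put $\varrho=(\widehat\Gamma-\Gamma)(\widehat\beta_*-\beta)$. By Lemma 1,
$$\max_i\|\varrho_{s_*\cup\{i\}}\|=O_p[\{p_*+\log(2p)\}/N].$$
The score $\widehat\xi=n^{-1}W^TY-\widehat\Gamma\widehat\beta_*$ vanishes on $s_*$, and
$$\widehat\beta_*-\beta=\Gamma_*^{-1}(\xi-\varrho)_*,\qquad \widehat\xi_i=(\xi-\varrho)_i-\Gamma_{i*}\Gamma_*^{-1}(\xi-\varrho)_* .$$
It follows that
$$n\|\widehat\beta_*-\beta\|_\infty^2+n\|\widehat\xi\|_\infty^2=O_p(\eta_n). \tag{13}$$

**Step 2: comparison with the true model.** Fix $s\ne s_*$ and write $j=j_s$, $l=l_s$ and $h=\widehat\beta_s-\widehat\beta_*$. Then
$$Q(\widehat\beta_s)-Q(\widehat\beta_*)=nh^T\widehat\Gamma h-2n\widehat\xi^Th,\qquad |\widehat\xi^Th|\le l^{1/2}\|\widehat\xi\|_\infty\|h\|. \tag{14}$$
Let $u=s\cup s_*$. After padding with zeros, $\widehat\Gamma_u^{-1}-\widehat\Gamma_s^{-1}$ and $\widehat\Gamma_u^{-1}-\widehat\Gamma_*^{-1}$ have bounded norms, and ranks $j$ and $l$. Thus $|a_s-a_*|\le C(j+l)$.

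In (3), regard the coefficients of $\|Y-W\widehat\beta_s\|^2/n$ and $\widehat\beta_s^T\widehat\Sigma\widehat\beta_s$ as functions of $(a_s,p_s)\in[0,C\bar p]^2$. They vanish at the origin and have partial derivatives $O(\nu)$. The two quadratic factors are bounded, and change by at most $C\|h\|$ between $s_*$ and $s$. Also, $d_s-p_s$ has partial derivatives $O(\bar p/N)$. Therefore
$$|\Pi_s-\Pi_*|\le C\nu(j+l)+C\nu p_*\|h\|,\qquad |d_s-d_*-(l-j)|\le C(j+l)\bar p/N. \tag{15}$$

We have $\nu p_*\|h\|\le(\eta_nn\|h\|^2)^{1/2}$. By (13) and (C.6),
$$n\|h\|^2\ge\tfrac12n\|\beta_{s_*\setminus s}\|^2-jO_p(\eta_n)\ge c\Delta_s-jO_p(\eta_n).$$
Combining these facts with (13)–(15) gives
$$T_s-T_*\ge cn\|h\|^2-(j+l)O_p(\eta_n)\ge c\Delta_s-(j+l)O_p(\eta_n).$$

Now let $s_0$ be a smallest correct candidate. For $s=s_0$ the left side of (14) is nonpositive, which forces $n\|h\|^2\le l_0O_p(\eta_n)$. By (15), $T_{s_0}-T_*\le l_0O_p(\eta_n)$.

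**Step 3: conclusion.** Write $\widehat\lambda=\lambda_n\widehat\sigma^2$. For every candidate $s$,
$$\mathcal C_\lambda(s)-\mathcal C_\lambda(s_0)\ge c\Delta_s+\widehat\lambda\{l_s-j_s-l_0-\theta_n(j_s+l_s+l_0)\},$$
where $\theta_n=O_p(\eta_n/\widehat\lambda+\bar p/N)=o_p\{1/(1+l_0)\}$.

If $s$ is correct and $l_s>l_0$, the right side is positive, because $l_s+l_0\le(1+2l_0)(l_s-l_0)$. If $s$ is incorrect, it is at least $c\Delta_s-2\widehat\lambda(j_s+l_0)$, which is positive by (C.7). Both statements hold simultaneously for all $s$ with probability tending to one.

The bounds (15) remain valid with $g_s=1$, and the difference in Remark 2 is absorbed into $\theta_n$. So the proof also covers UBERIC. ∎

### A.4 Proof of Proposition 1

Let $X\beta$ be the projection of $\mu$ onto all columns of $X$, and put $\Delta=\|\mu-X\beta\|^2$. Then $\|\beta\|=O(1)$, and (12) holds for this $\beta$. Second moment calculations give $\|\widehat\Gamma-\Gamma\|=O_p(n^{-1/2}p)=o_p(1)$ and $n\|\xi\|^2=O_p(p^2)$. With $M_s=\|X(\widehat\beta_s-\beta)\|^2=L_s-\Delta$, uniformly in $s$,
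$$Q(\widehat\beta_s)-Q(\beta)=\{1+o_p(1)\}M_s+O_p(p)M_s^{1/2}. \tag{16}$$
By Remark 2 and (3) with $g_s=1$, UBERIC equals $Q(\widehat\beta_s)+O_p(p)+\lambda_n\widehat\sigma^2\{p_s+o_p(1)\}$.

Subtract the common term $Q(\beta)-\Delta$. For incorrect $s$, the result is $L_s\{1+o_p(1)\}$, since $L_s\ge\breve R_s-\sigma^2p$. This proves efficiency.

For correct $s$, we have $\Delta=0$ and $Q(\widehat\beta_s)\le Q(\beta)$. So (16) forces $M_s=O_p(p^2)$, and the result is $\lambda_n\widehat\sigma^2\{p_s+o_p(1)\}$. This is of smaller order than the value for any incorrect model, and it is minimized at the smallest dimension. ∎

### A.5 Proof of Theorem 4

Index the covariates by $0,\dots,S$ and take the candidates $\{0,j\}$ for $1\le j\le S$, labeled by $j$. Put
$$\rho^2=r/n,\qquad \theta=\tfrac14\min\{1,(\nu\log S/r)^{1/2}\}.$$
The hypotheses imply $N\ge C/c$, so we may take $N$ to be large.

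**Step 1: the prior.** For $J\in\{1,\dots,S\}$, draw the rows of $(X,\mu)$ independently as follows. Let $X_0,B,B',B_1,\dots,B_S$ be independent standard normal variables, and set
$$\mu=X_0+\rho(B+B'),\qquad X_j=B+B_j\quad(j\ne J),$$
$$X_J=B+\theta(B'-\rho X_0)+\{1-\theta^2(1+\rho^2)\}^{1/2}B_J .$$
For all $i\neq j$ in $\{1,\dots,S\}$, we have $\operatorname{var}X_j=2$, $\operatorname{cov}(X_i,X_j)=1$ and $\operatorname{cov}(X_j,\mu)=\rho$. The only covariances that depend on $J$ are $\operatorname{cov}(X_0,X_j)=-\theta\rho\,1(j=J)$.

If $m\ge n$, take $\Sigma=I$. Then only the law of $(W,Y)$ depends on $J$. If $m<n$, take $\Sigma$ equal to $I$ except for the value $\theta\rho$ in positions $(0,J)$ and $(J,0)$. Then the law of $(W,Y)$ is free of $J$, and only that of $V$ depends on it.

**Step 2: the index cannot be identified.** In either case, the information about $J$ is carried by $N$ independent centered normal vectors. Their covariance is at least $I/2$, and changes between two values of $J$ by a matrix of Frobenius norm $2\theta\rho$. For $\Omega_1,\Omega_2\succeq I/2$, the Kullback–Leibler divergence between the corresponding normal laws is at most the symmetrized divergence, which is
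$$\tfrac12\operatorname{tr}\{(\Omega_1-\Omega_2)\Omega_2^{-1}(\Omega_1-\Omega_2)\Omega_1^{-1}\}\le2\|\Omega_1-\Omega_2\|_F^2 .$$
The laws $P_J$ of the data thus have pairwise divergences at most $8N\theta^2\rho^2\le\frac12\log S$.

Birgé's lemma (Massart, 2007, Corollary 2.18) states that if $S\ge2$ laws have pairwise divergences at most $\kappa$, and the events $E_J$ are disjoint, then
$$\min_JP_J(E_J)\le\max\{2e/(2e+1),\ \kappa/\log S\}.$$
Hence $P_J(\widetilde s\ne J)\ge0.15$ for some $J$. Fix this $J$.

**Step 3: the losses.** The conditional variance of $\mu$ given $(X_0,X_j)$ is $v_j=1.5\rho^2$ for $j\ne J$. For $j=J$ it is
$$v_J=\rho^2\Big\{2-\frac{(1+\theta)^2}{2-\theta^2\rho^2}\Big\}\in[1.19\rho^2,\ (1.5-\theta)\rho^2].$$
Each $\Delta_j/v_j$ is chi-squared with $n-2$ degrees of freedom. Note that $n\theta^2\ge(\log S)/(16c)$, and that each triple $(X_0,X_i,X_j)$ has covariance eigenvalues in $[3/4,13/4]$. For small $c$, union bounds show that with probability at least $0.98$ the design has the following properties:

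- $|\Delta_j/(nv_j)-1|\le\theta/10$ for all $j$;
- every $\Gamma_{\{0,i,j\}}$ has eigenvalues in $[1/2,4]$;
- $\|\mu\|^2\le4n$.

Any such design satisfies (C.1) and (C.2) with $K=4$, and has $r\le\breve R_j\le2r$.

Fix such a design, and let $\beta$ be the coefficient of the projection of $\mu$ onto model $J$. The restriction of (12) to that model satisfies $E\|\xi\|^2\le C'/N$ for an absolute constant $C'$. Together with Lemma 1, this gives $L_J\le\Delta_J+C_2\nu$ with probability at least $0.99$, for an absolute $C_2$. Taking the constant $C$ of the theorem large ensures $C_2\nu\le\theta r/5$. On this event,
$$L_J\le r(1.5-0.65\theta),\qquad L_j\ge\Delta_j\ge r(1.5-0.15\theta)\quad(j\ne J).$$

So with probability at least $0.15-0.03$, the design has the listed properties and $L_{\widetilde s}/\min_sL_s\ge1+\theta/3$. Averaging over the design shows that some such design has conditional probability at least $1/10$. ∎

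### A.6 Proof of Proposition 2

Take $p=k+1$, $\Gamma=I$, $s=\{1\}$ and $t=\{1,\dots,p\}$. Let $\Sigma=\operatorname{diag}(1,\varsigma,\dots,\varsigma)$ and
$$\mu=X_1+(\theta k/n)^{1/2}X_2+w,$$
where $X_1,X_2$ are the first two columns of $X$, $X^Tw=0$ and $\|w\|^2=k$. Choose $(\varsigma,\theta)=(0,5/2)$ if $\lambda_n>3$, and $(1,9/2)$ otherwise. Conditions (C.1)–(C.4) hold for large $n$, and $r_n=2k+1$.

By Lemma 1 and (12), $\|\widehat\Gamma-I\|=o_p(1)$ and $\|\widehat\beta_t-(1,0,\dots,0)^T\|=o_p(1)$. Hence
$$a_t=\varsigma k+o_p(k),\qquad d_t=k+o_p(k),\qquad \|Y-W\widehat\beta_t\|^2/n\to2,\qquad \omega_t\to1 .$$
By (3), $\Pi_t=(6\varsigma+2)k+o_p(k)$. With $g_t$ replaced by one, it is $(4\varsigma+2)k+o_p(k)$.

Since $F_t=\{2+o_p(1)\}D_t$, Lemma 2 gives $D_t=(3\varsigma+1)k+o_p(k)$. For the small model, $\Pi_s$, $D_s$ and $d_s$ are $O_p(1)$, and $L_s=(1+\theta)k+O_p(1)$. Also $\|(P_t-P_s)Y\|^2=(1+\theta)k+o_p(k)$. Theorems 1 and 2 now yield
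$$T_t-T_s=(3\varsigma-\theta)k+o_p(k),\qquad L_t=(3\varsigma+3)k+o_p(k).$$
By Remark 2, the value of UBERIC at $t$ minus its value at $s$ is
$$[\lambda_n\{1+o_p(1)\}+\varsigma-\theta+o_p(1)]\,k .$$
If $\lambda_n>3$, UBERIC selects $s$ with probability tending to one, and $L_s/L_t=7/6+o_p(1)$. Otherwise it selects $t$ with probability tending to one, and $L_t/L_s=12/11+o_p(1)$. ∎
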